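# Selective Attention and Forgetting: How Much Memory Does Eventual Learning Require?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** If people keep checking whether a variable matters, must they eventually find out that it does? In Schwartzstein's (2014) model of continuous selective attention they must, given perfect recall. I determine how far that result survives when agents pass on their belief that the variable matters but not their observations. I use his two-model specification, with uniform busyness, a prior density bounded above and away from zero, and a salient feature that predicts the outcome imperfectly. Let successive agents have nondecreasing lifespans $T_1,T_2,\dots$, all above a constant. The true model is learned almost surely if and only if $\sum_n \big(T_n/(T_1+\dots+T_n)\big)^2=\infty$. So a memory span of order $t/\log t$ at date $t$ is enough, while one of order $t/(\log t)^{1+\varepsilon}$ is not, however predictive the variable is. When learning fails, the variable is attended to infinitely often, yet agents become certain that it is irrelevant. With a fixed, sufficiently long memory and a low enough initial belief, the failure extends to rolling windows and to every busyness distribution under which attention is positive but vanishes with belief.

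## 1. Introduction

Lessons tend to outlive the episodes that taught them. A plant manager tells her replacement that humidity has never seemed to affect defects. A senior doctor tells a resident that diet is rarely worth asking about. What gets passed on is a view about what deserves attention, and the cases behind it are usually lost. Can such a view stay wrong forever, even if people keep testing it?

Schwartzstein (2014) studies an agent who forecasts an outcome $y$ from two features. He always encodes the salient feature $x$, but encodes $z$ only when his belief that $z$ matters exceeds his current busyness. With constant busyness he may neglect an important $z$ permanently. With uniformly distributed busyness he keeps taking occasional looks at $z$, the evidence accumulates, and he learns almost surely (Proposition 7 there). The asymptotic speed is a relative entropy $d$ that measures how much $z$ adds to $x$ (Proposition 8).[^1]

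[^1]: Numbered references to Schwartzstein's paper follow the working-paper version in which continuous attention is Section 5.

Those results assume that nothing encoded is ever forgotten. In this paper I ask how far that assumption can be relaxed. I consider a dynasty of Schwartzstein's agents. Each starts from his predecessor's final belief that $z$ matters, but has none of the predecessor's data. Equivalently, one person periodically forgets his cases and keeps his conclusion.

Forgetting alone does not prevent learning the true model: a fully attentive dynasty succeeds with bounded lifespans. Combined with selective attention, it is harmless only if memory is nearly complete. Under the assumptions of Section 2, and for nondecreasing lifespans above a constant, learning is guaranteed exactly when

$$\sum_{n}\left(\frac{T_n}{T_1+\dots+T_n}\right)^2=\infty. \tag{1}$$

Constant and polynomially growing lifespans fail this test. Lifespans of order $\exp(n^\alpha)$ pass only if $\alpha\ge 1/2$. The condition does not involve $d$.

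To see the mechanism, take Schwartzstein's example of a student who predicts friendliness ($y$) from occupation ($x$) and setting ($z$). Everyone is friendly at play and nobody is at work. Suppose the student has uniform priors, has met many people, and has noticed the setting just once. The model that ignores the setting has been fitted by experience, and gives that encounter's outcome a probability close to the true $p(y|x)$. The model that includes the setting has no data on that cell, and gives it probability $1/2$. The odds that the setting matters are multiplied by roughly $L=1/(2p(y|x))$.

| Encounter | Probability | $y$ | $p(y\mid x)$ | $L$ |
|---|---|---|---|---|
| Not Prof, Play | .40 | 1 | 8/13 | 13/16 |
| Not Prof, Work | .25 | 0 | 5/13 | 13/10 |
| Prof, Play | .10 | 1 | 2/7 | 7/4 |
| Prof, Work | .25 | 0 | 5/7 | 7/10 |

Here $E[L]=1$ and $E[\log L]\approx-.05$. Although the setting determines the outcome, isolated looks push the log odds down on average. The effect of the setting shows up only when several looks are in memory together. A lower belief spreads the looks further apart, and so the error sustains itself.

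Section 2 sets up the model. Section 3 shows that the dynasty becomes certain one way or the other (Proposition 1), establishes (1) (Proposition 2), and bounds the chance of learning with constant lifespans (Proposition 3). Section 4 describes how belief and attention decay in a mistaken dynasty (Proposition 4). Section 5 considers other attention rules, rolling memory, and two remedies (Propositions 5 and 6).

The error studied here differs from the familiar ones. In Schwartzstein's discrete attention model, in Hanna, Mullainathan and Schwartzstein (2014), and in Gagnon-Bartsch, Rabin and Schwartzstein (2023), errors persist because the disconfirming evidence goes unnoticed. In Rothschild (1974) and Kaji, Kandori and Yamamoto (2026), the agent generates only a finite amount of identifying variation. In Fudenberg, Lanzani and Strack (2024), recall favors some experiences over others. Here infinitely many unbiased observations of $z$ are made, and each enters the belief. Wilson (2014) limits the number of memory states, whereas I leave the belief unrestricted and limit how long cases are kept.

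The nearest question about transmission comes from iterated learning. Beppu and Griffiths (2009) study learners who hand down an entire posterior. Chazelle and Wang (2016) show that logarithmically growing training sessions preserve a hypothesis from a finite class with high probability. Neither has endogenous attention. That a richer true model can predict worse at first is the "catch-up phenomenon" of van Erven, Grünwald and de Rooij (2012), and a related effect appears in Schwartzstein's discussion of dilution (his Section 7.1). Mathematically, (1) is a test of the kind found by Dvoretzky and Erdős (1951) and extended to positive self-similar Markov processes by Chaumont and Pardo (2006). The belief process here is not self-similar, so I give a direct proof.

## 2. Setup and Benchmarks

**2.1. Environment.** Each period, $(x,z)$ is drawn independently from a strictly positive distribution $g$ on a finite set $X\times Z$. Then $y\in\{0,1\}$ equals 1 with probability $\theta_0(x,z)\in[0,1]$. Write $p(y|x,z)$ and $p(y|x)$ for the true conditional probabilities.

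**Assumption 1.** $z$ is important: $d\equiv E\log\dfrac{p(y|x,z)}{p(y|x)}>0$.

**Assumption 2.** $p(1|x)$ is not constant in $x$, and $0<p(1|x)<1$ for all $x$.

**2.2. The agent.** The agent *looks* in a period if his current belief that $z$ is important exceeds his busyness $b$. Except where noted, busyness is i.i.d. $U[0,1]$ and independent of the data, so he looks with probability equal to his belief. He records $(y,x,\hat z)$, where $\hat z=z$ if he looks and $\hat z=\varnothing$ otherwise. He is naive: he treats $\varnothing$ as one more value of $z$.

He entertains two models. Under $M_{X,\neg Z}$ there is one success probability for each $x$. Under $M_{X,Z}$ there is one for each $(x,\hat z)$. This is Schwartzstein's model with $\pi_X=1$, case (i) of his Proposition 8. Within each model the parameters are independent with density $\psi$.

**Assumption 3.** $0<\inf\psi\le\sup\psi<\infty$.

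Apart from the interiority of $p(1|x)$ and the bounds on $\psi$, these are Schwartzstein's assumptions. They hold in the example.

Let $\phi(\kappa,N)=\int_0^1\theta^\kappa(1-\theta)^{N-\kappa}\psi(\theta)\,d\theta$. Suppose a record has $N_{x\hat z}$ observations and $\kappa_{x\hat z}$ successes in cell $(x,\hat z)$, with totals $N_x$ and $\kappa_x$ across $\hat z$. The posterior odds on $M_{X,Z}$ are the prior odds times the Bayes factor

$$B=\prod_{x}\frac{\prod_{\hat z\in Z\cup\{\varnothing\}}\phi(\kappa_{x\hat z},N_{x\hat z})}{\phi(\kappa_x,N_x)}. \tag{2}$$

A record with no looks has $B=1$.

Let $\tau(1)=1-\tau(0)=\int\theta\psi(\theta)\,d\theta$, and define

$$L=\frac{\tau(y)}{p(y|x)},\qquad \delta=-E\log L .$$

Since $\tau(0)+\tau(1)=1$, we have $E[L]=1$. By Assumption 2, $L$ is not constant, so $\delta>0$.

**2.3. The dynasty.** Agent $n$ lives for a deterministic number of periods $T_n$. Let $S_n=T_1+\dots+T_n$. He starts with an empty record and belief $\pi_n$ in $M_{X,Z}$, where $\pi_1\in(0,1)$. His final belief becomes $\pi_{n+1}$. Write $K_n$ for his number of looks and $B_n$ for his final Bayes factor. The odds $\rho_n=\pi_n/(1-\pi_n)$ satisfy

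$$\rho_{n+1}=\rho_nB_n .$$

A successor thus inherits a view about *whether* $z$ matters, and uses $\psi$ for *how* it matters. He takes the inherited belief at face value and does not try to reconstruct the data behind it.

**Definition 1.** The dynasty *learns* if $\pi_n\to1$. It *dismisses* $z$ if $\pi_n\to0$.

Assumptions 1–3 are maintained throughout. Probabilities refer to the true distribution. The letters $c$ and $C$ denote positive constants that depend only on $(g,\theta_0,\psi)$ and may change from line to line. Proofs are in the appendices.

**Observation 1.**

1. *An agent who lives forever has belief tending to 1 almost surely. The expected number of periods in which he does not look is at most $C/\rho_1$.*
2. *A dynasty that is never busy ($b\equiv0$) learns almost surely if all lifespans exceed a constant.*

The first sentence is from Schwartzstein's Proposition 7. Neither limitation prevents learning on its own.

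## 3. Learning Across Generations

Appendix A fixes a constant $T_*$ that depends only on $(g,\theta_0,\psi)$.

**Definition 2.** Lifespans are *admissible* if $T_*\le T_1\le T_2\le\cdots$.

**Proposition 1.** *With admissible lifespans, the dynasty almost surely either learns or dismisses $z$. In either case it looks infinitely often.*

This differs from the discrete attention model, where an agent who never looks simply keeps his prior about $z$. Here a mistaken dynasty becomes certain. The main result says when this can happen.

**Proposition 2.** *Suppose lifespans are admissible.*

1. *If $\sum_n(T_n/S_n)^2=\infty$, the dynasty learns almost surely, for every $\pi_1\in(0,1)$.*
2. *If $\sum_n(T_n/S_n)^2<\infty$, the dynasty dismisses $z$ with positive probability, for every $\pi_1\in(0,1)$. This probability tends to 1 as $\pi_1\to0$.*

The intuition is as follows. While $T_n\rho_n$ is small, looks are isolated, and each multiplies the odds by roughly an independent copy of $L$. Because $E\log L<0$, the odds fall and looks slow down, leaving the odds near $1/t$ at date $t$. To escape, the odds must climb to about $1/T(t)$, where $T(t)$ is the current lifespan, so that one agent sees several looks. Because $E[L]=1$, the odds are nearly a martingale, and such a climb has probability about $T(t)/t$. There is roughly one fresh chance per doubling of time. Escape is therefore certain when $\int^\infty T(t)\,t^{-2}\,dt=\infty$, which is (1).

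This also explains why the threshold is the same in all the environments considered. The false model gets the distribution of $y$ given $x$ right, and that fact alone gives $E[L]=1$.

**Corollary 1.** *Suppose lifespans are admissible.*

1. *If $T_n\asymp\exp(n^\alpha)$ with $0<\alpha\le1$, learning is almost sure if and only if $\alpha\ge1/2$.*
2. *If $T_n\asymp S_n/(\log S_n)^\beta$ with $\beta>0$, learning is almost sure if and only if $\beta\le1$.*

The next result shows when failure is likely.

**Proposition 3.** *If $T_n\equiv T\ge T_*$, then*
$$1-\frac{C}{T\rho_1}\;\le\;\Pr(\text{the dynasty learns})\;\le\;C\left(T\rho_1+\sqrt{\rho_1}\right).$$

Thus the outcome depends on whether the first agent expects many looks or few. If $T\rho_1$ is small, his infinitely many successors are unlikely ever to correct him. By Observation 1, an agent with perfect recall and the same prior would miss only $O(1/\rho_1)$ periods in expectation.

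## 4. Persistent Biases

**Proposition 4.** *Suppose lifespans are admissible, $T_n\to\infty$, and $\sum_n(T_n/S_n)^2<\infty$. Almost surely on the event that the dynasty dismisses $z$,*
$$\frac{\log\pi_n}{\log S_n}\to-1\qquad\text{and}\qquad\frac{K_1+\dots+K_n}{\log S_n}\to\frac1\delta ,$$
*while the Bayes factor (2) of the pooled records of agents $1,\dots,n$ tends to infinity.*

An archivist holding every agent's record would therefore reach the opposite conclusion from the dynasty. Convergence of the series implies $\log S_n=o(n)$, so all but a vanishing fraction of agents never look. They forecast from $x$ alone.

The relevant constant is $\delta$, not $d$. Writing $I(x;y)$ for mutual information,
$$\delta=I(x;y)+\sum_y p(y)\log\frac{p(y)}{\tau(y)} .$$
Holding the distribution of $y$ fixed, a more predictive stereotype makes each isolated look count more heavily against $z$, and a mistaken dynasty takes fewer looks.

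*Example continued.* In the friendliness example $d\approx.64$ and $\delta\approx.05$. Asymptotically, a mistaken dynasty with growing lifespans notices the setting about 45 times for every tenfold increase in elapsed time. Every one of those observations fits the rule that people are friendly exactly when at play. Yet the weight on the setting falls like $t^{-1+o(1)}$.

## 5. Basic Extensions

**5.1. Other attention rules and rolling memory.** Failure depends neither on uniform busyness nor on memory being cleared all at once. Let busyness be i.i.d. with any distribution on $[0,1]$, and let $\eta(\pi)=\Pr(b<\pi)$.

Consider also a single agent with a *rolling window* of length $T$. Each period he multiplies his odds by the ratio of the probabilities that the two models assign to the new outcome. Each probability is computed from $\psi$ and his record of the last $T$ periods (or of all past periods, if there are fewer). With $T=\infty$ this is Schwartzstein's updating rule.

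**Proposition 5.** *Suppose $\eta(\pi)>0$ for all $\pi>0$.*

1. *If $\eta(0+)>0$, a dynasty learns almost surely whenever all lifespans exceed a constant, which may depend on $\eta(0+)$.*
2. *Suppose $\eta(0+)=0$, and fix any $T$ above a constant that does not depend on $\eta$. Both for a dynasty with lifespan $T$ and for an agent with rolling window $T$, the probability that the belief converges to 0 tends to 1 as $\pi_1\to0$.*

For a dynasty with long but fixed lifespans, then, guaranteed learning from every prior requires a floor on attention that no degree of skepticism removes.

**5.2. Debiasing.** There are two ways to restore learning without such a floor.

**Proposition 6.** *The dynasty learns almost surely, for every $\pi_1\in(0,1)$, in each of the following cases.*

1. *Busyness is $U[0,1]$ but is drawn only once per lifetime, independently across agents, and all lifespans exceed a constant.*
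2. *Busyness is i.i.d. $U[0,1]$, and each agent is replaced immediately after his $k$-th look, where $k$ exceeds a constant.*

In the first case the distribution of busyness in any one period is unchanged, but the looks are concentrated in a few agents. In the second, only a bounded number of encoded cases is ever stored, but they are kept for as long as it takes to collect them. Both remedies put several looks in the same memory.

## 6. Conclusion

Occasional attention corrects a mistaken model when the resulting observations can be compared with one another. Skepticism spreads those observations out over time, so the memory needed to compare them grows almost as fast as time itself. For the dynasties studied here, condition (1) is the exact requirement.

I have not determined the sharp threshold for growing rolling windows. Nor have I treated agents who doubt that $x$ matters, or sophisticated agents who draw inferences about missing and forgotten data.

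## Appendix A. Useful Lemmas

**A.1. One lifetime.** Consider an agent with initial odds $\rho$ and lifespan $T$. Let $K$ be his number of looks, $B$ his final Bayes factor, and $\epsilon=T\rho$. Write $E[V;A]$ for $E[V\mathbf 1_A]$.

The decision to look does not depend on the current draw of $(x,z,y)$. So, as is standard for bandits (Lattimore and Szepesvári 2020), we may generate the data from two independent i.i.d. *stacks* of triples, independent of busyness. A look uses the next entry of the *encoded* stack. Any other period uses the next entry of the *unencoded* stack.

**Lemma 1.** *There are a constant $\gamma>0$ and functions $G,H\ge1$ of the stacks such that $G$ has finite moments of all orders, $EH^4<\infty$, and*
$$e^{\gamma k}/H\le B\le G^k$$
*for every record made of the first $k$ encoded entries and any initial segment of the unencoded stack.*

**Proof.** *Upper bound.* Given an initial segment of the unencoded stack, let $\nu_x[\cdot]$ be the posterior expectation obtained from $\psi$ and the segment's outcomes at $x$. If these are $\kappa$ successes in $N$ trials, comparison with the Beta distribution gives
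$$\nu_x[\theta(1-\theta)]\ge c\,\frac{(\kappa+1)(N-\kappa+1)}{(N+2)(N+3)} .$$
Let $G$ be the supremum of $1/\nu_x[\theta(1-\theta)]$ over all $x$ and all segments.

For a segment of length $m$ this reciprocal is always at most $C(m+1)$. It is at most $C$ if every pair $(x,y)$ has occurred at least half its expected number of times. By Assumption 2 and Hoeffding's inequality, that fails with probability at most $Ce^{-cm}$. Summing over $m$ shows that $G$ has all moments.

Suppose $k_x$ of the looks occur at $x$, with $a_x$ successes. Using $\phi\le1$ and then Jensen's inequality,
$$\frac1B\ge\prod_x\nu_x\big[\theta^{a_x}(1-\theta)^{k_x-a_x}\big]\ge\prod_x\nu_x\big[(\theta(1-\theta))^{k_x}\big]\ge G^{-k}.$$

*Lower bound.* Let $\ell(\kappa,N)=\max_\theta\theta^\kappa(1-\theta)^{N-\kappa}$. Since $\binom N\kappa\ell(\kappa,N)\le1$, the Beta integral gives $\phi(\kappa,N)\ge c\,\ell(\kappa,N)/(N+1)$. Also $\phi(\kappa_x,N_x)\le\phi(\kappa_{x\varnothing},N_{x\varnothing})\,\ell(a_x,k_x)$. Substituting in (2),
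$$B\ge c_0(k+1)^{-|X||Z|}e^{k\hat d_k}$$
for a constant $c_0\in(0,1]$. Here $\hat d_k\ge0$ is the conditional mutual information of $y$ and $z$ given $x$ in the empirical distribution of the first $k$ encoded entries, and $\hat d_0=0$.

Conditional mutual information is continuous in the distribution, so $\Pr(\hat d_k<d/2)\le Ce^{-c_1k}$ for some $c_1>0$. Put $\gamma=\min\{d/4,c_1/8\}$ and
$$H=\sup_{k\ge0}c_0^{-1}(k+1)^{|X||Z|}e^{(\gamma-\hat d_k)k}.$$
Then $EH^4\le C\sum_k(k+1)^{4|X||Z|}(e^{-dk}+e^{-c_1k/2})<\infty$. ∎

The belief does not move before the first look. Hence $\{K\ge1\}$ is independent of the stacks, and it has probability $1-(1+\rho)^{-T}\le\epsilon$. Lemma 1 now gives, for all $\rho$ and $T$,
$$E[1/B]\le1+\epsilon\,EH. \tag{3}$$

Let $B^*$ be the Bayes factor of the first encoded entry together with the first $T-1$ unencoded entries, so that $B=B^*$ when $K=1$. Evaluate $L$ at that encoded entry. Call $F\in C^1(0,\infty)$ a *test function* if $F(1)=0$ and $|vF'(v)|\le2(v^2+v^{-2})$. Such a function satisfies $|F(v)|\le v^2+v^{-2}$.

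**Lemma 2.** *For every test function $F$,*
$$E|F(B^*)-F(L)|\le CT^{-1/2}. \tag{4}$$
*If $\epsilon\le1$, then $\epsilon-\epsilon^2\le\Pr(K\ge1)\le\epsilon$, $\Pr(K\ge2)\le C\epsilon^2$, $\Pr(K\ge3)\le C\epsilon^3$, and*
$$\big|E[F(B);K\le2]-\epsilon\,EF(L)\big|\le C\epsilon\,(\epsilon+T^{-1/2}). \tag{5}$$

**Proof.** By (2), $B^*=\tau(y)/q(y|x)$, where $q(1|x)=1-q(0|x)=\nu_x[\theta]$ is computed from $T-1$ unencoded entries. Since $1/G\le q\le1$, both $B^*$ and $L$ lie in $[c,CG]$. Therefore
$$|F(B^*)-F(L)|\le CG\,|B^*-L|\le CG^2\,|q(1|x)-p(1|x)|.$$

By Assumption 3, $|q(1|x)-p(1|x)|^2$ is at most $C$ times the mean of $(\theta-p(1|x))^2$ under $\mathrm{Beta}(\kappa+1,N-\kappa+1)$. Given $N$, that mean has expectation at most $C/(N+1)$. Since $N$ is binomial with parameters $T-1$ and $g(x)$, we have $E[1/(N+1)]\le C/T$. Cauchy–Schwarz gives (4).

Next, $1-(1+\rho)^{-T}\ge\epsilon/(1+\epsilon)\ge\epsilon-\epsilon^2$. After exactly $i$ looks, the probability of looking in a given period is at most $\rho G^i$. So
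$$\Pr(K\ge2\mid\text{stacks})\le\epsilon^2G,\qquad\Pr(K\ge3\mid\text{stacks})\le\epsilon^3G^3 .$$

Finally, since $F(1)=0$ and $\{K\ge1\}$ is independent of $B^*$,
$$E[F(B);K\le2]=\Pr(K\ge1)\,EF(B^*)-E[F(B^*);K\ge2]+E[F(B);K=2].$$
The last two terms are at most $C\epsilon^2E[G(G^4+H^2)]\le C\epsilon^2$ in absolute value. Applying (4) to the first term gives (5). ∎

**Lemma 3.** *There are constants $M\ge2$ and $\epsilon_*\in(0,1/M]$ with the following property. Let $f(u)=u/(1+u)$ and $h(u)=\min\{1,u+Mu^2\}$. If $\epsilon\le\epsilon_*$ and $T$ exceeds a constant, then*

1. $E\min\{\sqrt B,\epsilon^{-1/2}\}\le1-c\epsilon$;
2. $Ef(uB)\le f(u)+C\epsilon\sqrt{u/T}$ *for every* $u\ge M\epsilon$;
3. $Eh(\epsilon B)\ge h(\epsilon)+\epsilon^3-CT\rho^{3/2}$.

**Proof.** Assume $M\ge2$ and $M\epsilon\le1$. The constants below do not depend on $M$. We choose $M$ first and then $\epsilon_*$.

*Part 1.* Apply (5) to $\sqrt v-1$ and use $\Pr(K\ge3)\le C\epsilon^3$. The left side is at most
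$$1-\epsilon(1-E\sqrt L)+C\epsilon(\epsilon+T^{-1/2})+C\epsilon^{5/2}.$$
Since $L$ is nonconstant with mean 1, $E\sqrt L<1$. The claim follows for small $\epsilon_*$ and large $T$.

*Part 2.* Let $w=u/(1+u)^2$. Then $F(v)=(f(uv)-f(u))/w$ is a test function, because $0\le vF'(v)\le\max\{v,1/v\}$. Moreover,
$$F(v)=(v-1)-\frac{u(v-1)^2}{1+uv},$$
so $EF(L)\le-cf(u)$. We also have $F\le(1-f(u))/w=1/f(u)$ everywhere. Using (5), and this last bound on $\{K\ge3\}$,
$$Ef(uB)-f(u)\le\epsilon w\left[-cf(u)+C\epsilon+CT^{-1/2}+C\epsilon^2/f(u)\right].$$
Now $f(u)\ge M\epsilon/2\ge\epsilon$, so for large $M$ the bracket is at most $CT^{-1/2}$. Finally, $w\le\sqrt u$.

*Part 3.* Let $V=\epsilon B+M\epsilon^2B^2$, and note that $h(\epsilon)=\epsilon+M\epsilon^2\le1$. Applying (5) to $v-1$ and to $v^2-1$,
$$E[V-h(\epsilon);K\le2]\ge M\epsilon^3\operatorname{Var}L-C\epsilon^3-C\epsilon^2T^{-1/2}.$$
On $\{K\le2\}$ we have $V\le2\epsilon G^4$. Replacing $V$ by $\min\{1,V\}=h(\epsilon B)$ therefore loses at most $E[V^3;K\le2]\le C\epsilon^3$. The event $\{K\ge3\}$ loses at most $C\epsilon^3$ more. Take $M$ large, and note that $\epsilon^2T^{-1/2}=\sqrt\epsilon\,T\rho^{3/2}\le T\rho^{3/2}$. ∎

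**A.2. Many lifetimes.** Let $\mathcal F_n$ be the history before agent $n$ begins, and let $\epsilon_n=T_n\rho_n$.

Since $L<1$ with positive probability, (4) gives a constant $\omega<1$ such that $\Pr(B^*\le\omega)>0$ for all large $T$. Fix $T_*$ large enough for this, for Lemma 3, and for the two requirements in the next proof.

**Lemma 4.**

1. *For all $\rho$ and $T$, $E[T-K]\le C/\rho$.*
2. *With admissible lifespans, $\Pr(\text{learn}\mid\mathcal F_m)\ge1-C/\epsilon_m$.*
3. *With admissible lifespans, almost surely either the dynasty learns or $\epsilon_n\le\epsilon_*$ for all large $n$.*

**Proof.** *Part 1.* Condition on the stacks. After exactly $i$ looks the odds are at least $\rho e^{\gamma i}/H$. The expected number of unencoded periods before the next look is therefore at most $He^{-\gamma i}/\rho$. Sum over $i\ge0$ and take expectations.

*Part 2.* By part 1, $\Pr(K<T/2)\le C_1/(T\rho)$ for a constant $C_1$. Require $e^{-\gamma T_*/2}EH\le1/4$. For $n\ge m$ put $u_n=\min\{1,4C_1/(T_m\rho_n)\}$. When $u_n<1$, Lemma 1 gives
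$$E[u_{n+1}\mid\mathcal F_n]\le\frac{C_1}{T_n\rho_n}+u_ne^{-\gamma T_n/2}EH\le\frac{u_n}2 .$$
Thus $u_n$ is a supermartingale, and $\sum_nu_n\mathbf 1\{u_n<1\}<\infty$ almost surely. By the maximal inequality, it stays below 1 with conditional probability at least $1-u_m$. On that event $u_n\to0$, so the dynasty learns.

*Part 3.* Choose $H_0$ with $\Pr(H\le H_0)\ge1/2$ and an integer $k$ with $e^{\gamma k}\ge2H_0$. Require $T_*\ge k$.

Suppose $\epsilon>\epsilon_*$ and $H\le H_0$. Then the probability of looking is always at least $\epsilon_*/(2H_0T)$, so $K$ dominates a binomial variable with $T$ trials and mean $\epsilon_*/(2H_0)$. The probability that such a variable is at least $k$ is bounded away from zero over $T\ge k$. Hence $\Pr(B\ge2)\ge c$ whenever $\epsilon>\epsilon_*$.

A fixed number of consecutive doublings takes $\epsilon_n$ from above $\epsilon_*$ to above $8C_1$. By the proof of part 2, $\Pr(\text{learn}\mid\mathcal F_n)\ge c$ whenever $\epsilon_n>\epsilon_*$. Lévy's zero-one law completes the proof. ∎

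For a fixed starting generation $m$, define
$$\zeta=\inf\{n\ge m:\epsilon_n>\epsilon_*\},\qquad r_n=\rho_n\mathbf 1\{\zeta>n\}\quad(n\ge m).$$

**Lemma 5.** *With admissible lifespans, for all $n\ge m$,*
$$E\sqrt{r_{n+1}}\le E\sqrt{r_n}-c\,T_nEr_n^{3/2},\qquad\sum_{i\ge n}T_iEr_i^{3/2}\le C\,E\sqrt{r_n}. \tag{6}$$
*Moreover,*
$$\sum_{n\ge m}E(T_nr_n)^3+\sum_{n\ge m}(T_{n+1}-T_n)\,Er_{n+1}\le C. \tag{7}$$
*The same bounds hold conditional on $\mathcal F_m$.*

**Proof.** On $\{\zeta>n+1\}$ we have $\epsilon_nB_n\le\epsilon_{n+1}\le1$. Lemma 3.1 therefore gives the first inequality in (6), and summing gives the second.

Let $Y_n=h(\epsilon_{n\wedge\zeta})\in[0,1]$. The function $h$ is nondecreasing and has slope at least 1 on $[0,\epsilon_*]$. So on $\{\zeta>n\}$,
$$h(\epsilon_{n+1})-h(\epsilon_nB_n)\ge(T_{n+1}-T_n)\,r_{n+1}.$$
Combining this with Lemma 3.3,
$$EY_{n+1}-EY_n\ge E(T_nr_n)^3+(T_{n+1}-T_n)Er_{n+1}-C\,T_nEr_n^{3/2}.$$
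Sum over $n$, and use (6) and $r_m\le1$. ∎

## Appendix B. Proofs

**B.1. Proofs of results from Sections 2 and 3.**

**Proof of Observation 1.** Letting $T\to\infty$ in Lemma 4.1 gives the bound in part 1. The agent then looks infinitely often, and $B\to\infty$ by Lemma 1. Part 2 is a special case of Proposition 5.1, proved below. ∎

**Proof of Proposition 1.** By Lemma 4.3, a dynasty that does not learn almost surely has $\zeta=\infty$ for some starting generation $m$. By (6), $\sum_nT_nr_n^{3/2}<\infty$ almost surely, so $\rho_n\to0$ on that event.

From the start of any lifetime until the next look, the probability of looking is constant and positive. So there is almost surely always another look. ∎

**Proof of Proposition 2.** *Part 1.* Suppose the dynasty fails to learn with positive probability. By Lemma 4.3, $\Pr(\zeta=\infty)>0$ for some $m$.

By (3), $E[1/\rho_{n+1}]\le1/\rho_1+S_nEH$. Cauchy–Schwarz then gives, for $n\ge m$,
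$$\Pr(\zeta=\infty)^2\le Er_{n+1}\cdot E[1/\rho_{n+1}]\le Er_{n+1}\,(1/\rho_1+S_nEH).$$
So (7) implies $\sum_n(T_{n+1}-T_n)/S_n<\infty$. Summation by parts gives
$$\sum_{n=1}^N\frac{T_{n+1}-T_n}{S_n}=\frac{T_{N+1}}{S_N}-1+\sum_{n=2}^N\frac{T_n^2}{S_{n-1}S_n}.$$
Hence $\sum_n(T_n/S_n)^2<\infty$.

*Part 2.* Suppose the series converges. Then $S_n/S_{n-1}\to1$.

*Step 1: blocks.* Let $n_k$ be the first $n$ with $S_{n-1}\ge2^k$. Put $I_k=\{n_k,\dots,n_{k+1}-1\}$ and $U_k=T_{n_k}$. For large $k$, we have $\sum_{n\in I_k}T_n\ge2^{k-1}$, and $S_n\le2^{k+2}$ on $I_k$. Thus $\sum_{n\in I_k}(T_n/S_n)^2\ge U_k2^{-k-5}$, and so $\sum_kU_k2^{-k}<\infty$.

Define
$$\Delta_k=U_{k+2}2^{-k}+\left(U_{k+2}2^{-k}/U_k\right)^{1/2}.$$
If $U_{k+2}\le2U_k$, the second term is at most $2^{(1-k)/2}$. Otherwise it is at most $U_{k+2}2^{-k}+1/U_k$, and $1/U_k\le2(1/U_k-1/U_{k+2})$. These last differences are nonnegative and telescope. Hence $\sum_k\Delta_k<\infty$.

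*Step 2: the odds are small at some date in each block.* Take $j$ large and start at $m=n_j$. Condition on a history with $\rho_m\le2^{-j}$. Then $\epsilon_m\le U_j2^{-j}\le\epsilon_*$, so $\zeta>m$.

Let $v_n=E\sqrt{r_n}$. By (6) and Jensen's inequality, $v_{n+1}\le v_n-cT_nv_n^3$. It follows that $v_{n+1}^{-2}\ge v_n^{-2}+2cT_n$, with the convention $1/0=\infty$. Therefore $v_{n_k}\le C2^{-k/2}$ for $k\ge j$, and (6) gives
$$\sum_{n\ge n_k}T_nEr_n^{3/2}\le C2^{-k/2}. \tag{8}$$
The lifespans in $I_k$ total at least $2^{k-1}$, so some $m_k\in I_k$ has $Er_{m_k}^{3/2}\le C2^{-3k/2}$. Hence $Er_{m_k}\le C2^{-k}$. We may take $m_j=m$.

*Step 3: escape between those dates is unlikely.* Fix $k\ge j$ and let $D=MU_{k+2}$. For $m_k\le n\le m_{k+1}$ we have $U_k\le T_n\le U_{k+2}$, so $D\rho_n\ge M\epsilon_n$. Put
$$R_n=f(D\rho_{n\wedge\zeta})\,\mathbf 1\{\zeta>m_k\}.$$
Initially $ER_{m_k}\le D\,Er_{m_k}$. For $m_k\le n<m_{k+1}$, Lemma 3.2 gives
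$$ER_{n+1}-ER_n\le C(D/U_k)^{1/2}\,T_nEr_n^{3/2}.$$
On $\{m_k<\zeta\le m_{k+1}\}$ we have $R_{m_{k+1}}\ge f(\epsilon_*)$. With (8), these three facts give $\Pr(m_k<\zeta\le m_{k+1})\le C\Delta_k$.

The event $\zeta=\infty$ almost surely implies dismissal. So, for all large $j$,
$$\Pr(\text{dismiss}\mid\mathcal F_{n_j})\ge1-C\sum_{k\ge j}\Delta_k\quad\text{on }\{\rho_{n_j}\le2^{-j}\}. \tag{9}$$
The right side does not depend on $\rho_1$, and tends to 1 as $j\to\infty$.

*Step 4: reaching the event in (9).* Fix $j$. If $\rho_1\le2^{-j}$, the event occurs whenever nobody looks before generation $n_j$. That has probability at least $1-\rho_1S_{n_j-1}$. Letting $\rho_1\to0$ and then $j\to\infty$ shows that the probability of dismissal tends to 1.

Now fix any $\rho_1$. Given the stacks, every pattern of looks in a lifetime has positive probability. So each agent has exactly one look and $B_n\le\omega$ with positive conditional probability. Hence $\Pr(\rho_n\le\rho_1\omega^{n-1})>0$ for every $n$. Since $2^j\le S_{n_j-1}=e^{o(n_j)}$, we have $\rho_1\omega^{n_j-1}\le2^{-j}$ for large $j$. Apply (9). ∎

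**Proof of Corollary 1.** In part 1, $T_n/S_n\asymp n^{\alpha-1}$. In part 2, $T_n/S_n\to0$, so $T_n/S_n\sim\log S_n-\log S_{n-1}$. The series in (1) then converges or diverges with $\int^\infty u^{-\beta}\,du$. ∎

**Proof of Proposition 3.** The lower bound is Lemma 4.2. The upper bound is trivial if $\epsilon_1>\epsilon_*$. Otherwise take $m=1$ and apply Lemma 3.2 to $f(MT\rho_{n\wedge\zeta})$, as in Step 3. By (6),
$$f(\epsilon_*)\Pr(\zeta<\infty)\le MT\rho_1+C\sum_nT\,Er_n^{3/2}\le C(T\rho_1+\sqrt{\rho_1}).$$
Learning requires $\zeta<\infty$. ∎

**B.2. Proof of the result from Section 4.**

I use two standard facts (Williams 1991, Chapter 12). The first is the conditional Borel–Cantelli lemma. The second is that a square-integrable martingale converges almost surely where its predictable variation is finite, and is of smaller order than that variation elsewhere.

**Proof of Proposition 4.** It suffices to fix $m$ and work on $\{\zeta=\infty\}$. By (7), $\sum_n\epsilon_n^3<\infty$ there. Thus $\epsilon_n\to0$ and, by Lemma 2 and Borel–Cantelli, $K_n\le2$ eventually. There are infinitely many looks and $\Pr(K_n\ge1\mid\mathcal F_n)\le\epsilon_n$, so $\Sigma_n\equiv\epsilon_1+\dots+\epsilon_n\to\infty$.

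Apply (5) to $\log v$ and $\log^2v$, and use $T_n\to\infty$. On our event, $\mathbf 1\{\zeta>n,K_n\le2\}\log B_n$ has conditional mean $-(\delta+o(1))\epsilon_n$. By Lemma 2, $\mathbf 1\{\zeta>n,K_n\le2\}K_n$ has conditional mean $(1+o(1))\epsilon_n$. Both have conditional second moment at most $C\epsilon_n\mathbf 1\{\zeta>n\}$. The martingale fact gives
$$\log\rho_n=-(\delta+o(1))\Sigma_n,\qquad K_1+\dots+K_n=(1+o(1))\Sigma_n .$$

Consequently
$$T_n=\epsilon_n/\rho_n=(\Sigma_n-\Sigma_{n-1})\,e^{(\delta+o(1))\Sigma_n}.$$
The increments of $\Sigma_n$ tend to zero, so summing and comparing with an integral yields $\log S_n=(\delta+o(1))\Sigma_n$. Both limits follow.

For the last claim, generate the whole dynasty's data from a single pair of stacks. Then apply Lemma 1 to the pooled record, whose number of looks tends to infinity. ∎

**B.3. Proofs of results from Section 5.**

**Proof of Proposition 5.** *Part 1.* Let $\eta_0=\eta(0+)=\Pr(b=0)$. The agent looks whenever $b=0$, and these draws are independent of the stacks. By Lemma 1,
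$$E[1/B]\le(1-\eta_0+\eta_0e^{-\gamma})^T\,EH\le1/2$$
for large $T$. Then $\sum_nE[1/\rho_n]<\infty$, so $\rho_n\to\infty$ almost surely.

*Part 2. Step 1: one isolated look.* For the dynasty, let $V^*=B^*$. For the rolling window, let $V^*$ be the total factor applied to the odds when one look has $T$ fresh unencoded periods on each side. I claim that in both cases
$$E\log V^*\le-\delta+CT^{-1/2}. \tag{10}$$

For the dynasty this is (4). For the window, (4) handles the period of the look itself. Call that observation $(x_0,y_0)$, and consider any one of the next $T$ observations, $(x,y)$. If $x\ne x_0$, the two models predict it identically.

If $x=x_0$, let $\nu$ be the posterior at $x$ from the $T-1$ unencoded periods in the window, and let $q$ be its predictive distribution. Model $M_{X,Z}$ predicts $q(y)$. Model $M_{X,\neg Z}$ also conditions on $y_0$, and predicts $(1+\chi)q(y)$, where
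$$\chi=(-1)^{y+y_0}\,\frac{\operatorname{Var}_\nu\theta}{q(y)\,q(y_0)} .$$
Given $\nu$ and the common value of $x$ and $x_0$, the outcomes $y$ and $y_0$ are i.i.d. The conditional mean of $\chi$ is therefore $\operatorname{Var}_\nu\theta$ times a square, and is nonnegative. The log odds change by
$$-\log(1+\chi)\le-\chi+\chi^2/(1+\chi).$$

Regard the $T-1$ unencoded periods as the start of a stack, and let $N$ be the number at $x$. As in Lemma 1, $q\ge1/G$ and $1+\chi\ge G^{-2}$. Comparison with the Beta distribution gives $\operatorname{Var}_\nu\theta\le C/(N+1)$. So the expected change is at most $C\,E[G^6(N+1)^{-2}]\le C/T^2$, by Cauchy–Schwarz and the binomial bound $E(N+1)^{-4}\le C/T^4$. Summing over the $T$ periods proves (10).

Fix $T$ large enough that the right side of (10) is negative. Since $V^*$ takes finitely many positive values, $E(V^*)^\lambda<1$ for some $\lambda\in(0,1]$.

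*Step 2: episodes.* Fix a small $\bar\pi>0$ and let $\bar\eta=\eta(\bar\pi)$. Consider the capped process that looks only when $b$ is below both the current belief and $\bar\pi$. It agrees with the true process as long as the odds do not exceed $\bar\pi$.

Divide time into episodes. For the dynasty, an episode ends with its first lifetime that contains a look. For the window, it ends once a look has been followed by $T$ periods without one. In both cases the odds are constant until the episode's first look, which occurs almost surely.

There are finitely many possible records of length at most $T$. So there is $J\ge1$, depending on $T$ but not on $\bar\pi$, such that in an episode with $k$ looks the odds never exceed $J^k$ times their starting value. Each further look must come within $T$ periods of the previous one. Hence an episode has at least $k$ looks with conditional probability at most $(T\bar\eta)^{k-1}$.

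Let $V$ be the factor applied to the odds over an episode. Given the past, the date of the first look depends only on busyness. So in an episode with one look, $V$ agrees with a copy of $V^*$ that is independent of the past. The only exception is when a rolling-window agent looks in the episode's first $T$ periods, which has probability at most $T\bar\eta$. Therefore
$$E[V^\lambda\mid\text{past}]\le E(V^*)^\lambda+JT\bar\eta+\sum_{k\ge2}J^k(T\bar\eta)^{k-1}.$$

Since $\eta(0+)=0$, we can choose $\bar\pi$ to make the right side less than 1. Let $\hat\rho_i$ be the highest odds during episode $i$. The bounds above give $\sum_iE\hat\rho_i^{\,\lambda}\le C'\rho_1^\lambda$, with $C'$ independent of $\rho_1$. So the capped odds tend to 0 almost surely. The probability that they ever exceed $\bar\pi$ is at most $C'(\rho_1/\bar\pi)^\lambda$, which vanishes as $\rho_1\to0$. ∎

**Proof of Proposition 6.** *Part 1.* Suppose all lifespans are at least $T$. An agent with inherited belief $\pi$ never looks if $b\ge\pi$. By Lemma 1 his belief is always at least $\pi/H$, so he looks in every period if $b<\pi/H$. Thus an agent who looks at all has
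$$\log B\ge-\log H+\gamma T\,\mathbf 1\{b/\pi<1/H\}.$$
Conditional on the past and on $b<\pi$, the ratio $b/\pi$ is uniform and independent of $H$. These lower bounds are therefore i.i.d. across the agents who look. Their mean is $-E\log H+\gamma T\,E[1/H]$, which is positive for large $T$. Infinitely many agents look, because the belief is otherwise frozen at a positive value. The strong law gives $\rho_n\to\infty$.

*Part 2.* Within a lifetime the odds stay above $\rho/H$, so each lifetime is almost surely finite. Each has $\log B\ge\gamma k-\log H$, with independent copies of $H$ across lifetimes. The strong law gives $\rho_n\to\infty$ whenever $k>E[\log H]/\gamma$. ∎
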